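# Exact canonical decompositions for limits of low rank tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric $d$-dimensional tensor whose unfoldings have rank at most $R$, and in particular any symmetric limit of rank-$R$ tensors, is shown to be an exact sum of $d\cdot\exp(O(\log^5R\,\log\log R))$ symmetric rank-one tensors. The best previous bound for limits of symmetric rank-$R$ decompositions was $d\cdot R^{O(\sqrt R)}$. The same quasi-polynomial bound is proved for tensor trains with commuting cores and for non-symmetric limits that have a slice of rank $R$.

## 1 Introduction

Low-rank approximation removes noise because low-rank tensors depend on few parameters. In the canonical format this argument meets a well-known difficulty: the set of tensors of rank at most $R$ is not closed, and near its boundary the rank-one terms diverge while cancelling each other [2]. Petrov and Zamarashkin [1] identify this as the main obstacle to their denoising bounds. They overcome it for $R=2$ by approximating every degenerate decomposition with a well-conditioned one, and leave higher ranks open.

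For Gaussian width estimates, the obstacle can be bypassed by the covering bounds of Zhang and Kileel [3]. The structural question behind it remains: does a limit of rank-$R$ tensors still have a short canonical decomposition?

The classical approach converts a diverging decomposition into an exact one by interpolation [4]. Its cost depends on the order of divergence, for which the general bound is exponential [5]; better bounds are known for special classes of three-dimensional tensors [6]. For symmetric tensors of growing dimensionality $d$, the question is known as the *debordering of Waring rank*. Dutta, Gesmundo, Ikenmeyer, Jindal and Lysikov [7] proved that $4^Rd$ terms suffice. Shpilka [8] improved this to $d\cdot R^{O(\sqrt R)}$, which is the best bound known to us. Two related questions are whether the symmetric rank is controlled by the ranks of unfoldings alone, and whether products of commuting matrices can be replaced by products of moderately larger diagonal matrices [9, 10].

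This work answers all three questions with a bound that is quasi-polynomial in $R$, linear in $d$, and independent of the mode sizes. The main tool is a theorem on local commutative algebras of dimension $R$. Up to an ideal of elements with nilpotency order $O(\log^3R)$, every such algebra embeds into a product of truncated polynomial rings in *one* variable. Multiplication in these rings can be done by interpolation, and the nilpotent error can be removed recursively.

## 2 Rank functionals definition

We work over $\mathbb C$ and view a tensor $\mathbf T\in\mathbb C^{m_1\times\dots\times m_d}$ as a multilinear form $\mathbf T(x_1,\dots,x_d)$. Its canonical rank, $\operatorname{rank}(\mathbf T)$, is the least $K$ for which
$$
\mathbf T(x_1,\dots,x_d)=\s\!um_{j=1}^K\prod_{s=1}^d w_j^{(s)}(x_s)
$$
with linear forms $w_j^{(s)}$. Denote by $\mathcal K_R$ the set of tensors of rank at most $R$, and by $\overline{\mathcal K}_R$ its closure.

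If $\mathbf T$ is symmetric, its symmetric (Waring) rank, $\operatorname{srank}(\mathbf T)$, is the least $K$ with $\mathbf T(x,\dots,x)=\sum_{j\le K}w_j(x)^d$. By polarization, $\operatorname{rank}(\mathbf T)\le\operatorname{srank}(\mathbf T)$. An *unfolding* is the matrix obtained by using some of the modes as the row index and the others as the column index. Every unfolding of a tensor from $\overline{\mathcal K}_R$ has rank at most $R$.

The model example is
$$
\mathbf W=\sum_{s=1}^d e_1\otimes\dots\otimes e_1\otimes \underset{s}{e_2}\otimes e_1\otimes\dots\otimes e_1 .
$$
It belongs to $\overline{\mathcal K}_2$ and is well known to have rank $d$. Hence no bound can be better than linear in $d$.

Throughout the paper,
$$
L=\lceil\log_2R\rceil+2,\qquad E=3L^2(L+1),\qquad n_0=6L\,(L+1)!\,R^2 . \tag{1}
$$
The symbol $\operatorname{ord}$ denotes the order of vanishing of a polynomial or a power series at zero. All algebras are commutative, associative and unital.

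## 3 Commutative algebra framework

For a finite-dimensional algebra $A$, let $\rho_A(d)$ be the least $K$ for which there are elements $z_j\in A$ and linear forms $\ell_j$ on $A$ with
$$
a^d=\sum_{j=1}^K z_j\,\ell_j(a)^d\qquad\text{for all }a\in A .
$$
By polarization, this identity is equivalent to
$$
a_1a_2\cdots a_d=\sum_{j=1}^K z_j\,\ell_j(a_1)\,\ell_j(a_2)\cdots\ell_j(a_d). \tag{2}
$$

The following two lemmas reduce our problem to a bound on $\rho_A(d)$. The constructions are known. The first combines the apolar algebra (see [10]) with a flat extension argument (compare [11]). The second is Strassen's commutation argument [12].

We use one case of the Eakin–Sathaye theorem [13]: *if a graded $\mathbb C$-algebra $G$ is finitely generated in degree one and $\dim G_j\le j$, then $G_j=gG_{j-1}$ for some $g\in G_1$.*

**Lemma 3.1 (Symmetric tensors).** *Let $\mathbf T$ be symmetric, with all unfoldings of rank at most $R$. Then there are an algebra $A$ with $\dim A\le 2R^2$, a linear map $X:\mathbb C^m\to A$ and a linear form $\tau_A$ on $A$ such that $\mathbf T(x,\dots,x)=\tau_A(X(x)^d)$.*

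*Proof.* Assume $\mathbf T\ne0$. On the symmetric algebra of $\mathbb C^m$, define a linear form $\tau$ by $\tau(x_1\cdots x_d)=\mathbf T(x_1,\dots,x_d)$ and by zero in the other degrees. Let $G$ be the quotient by the ideal $\{p:\tau(pq)=0\text{ for all }q\}$. This algebra is graded, and $\tau$ gives perfect pairings between $G_j$ and $G_{d-j}$. The dimension of $G_j$ is the rank of an unfolding, so it is at most $R$. If $d<2R$, take $A=G$.

Let $d\ge2R$. By the Eakin–Sathaye theorem, there is $g\in G_1$ for which multiplication $g:G_{j-1}\to G_j$ is onto for all $j\ge R$. By duality, $g:G_i\to G_{i+1}$ is injective for $i\le d-R$. Thus $g:G_{R-1}\to G_R$ is bijective and $g:G_R\to G_{R+1}$ is injective.

Define operators $X(x)$ on $G_{R-1}$ by $gX(x)v=xv$. Since $g^2X(x)X(x')v=xx'v$, they commute. They generate an algebra $A$ of dimension at most $R^2$. For $1\le i\le R-1$ we have $X(x)\,g^ix^{R-1-i}=g^{i-1}x^{R-i}$, so $x^{R-1}=X(x)^{R-1}g^{R-1}$. Multiplying by $x^{d-R+1}$ gives
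$$
x^d=g^{d-R+1}\,X(x)^d\,g^{R-1}.
$$
It remains to put $\tau_A(Z)=\tau(g^{d-R+1}Zg^{R-1})$. ∎

**Lemma 3.2 (Limits with a slice of full rank).** *Let $\mathbf T\in\overline{\mathcal K}_R$, $d\ge3$, and let the matrix $S=\mathbf T(\cdot,\cdot,g_3,\dots,g_d)$ have rank $R$ for some vectors $g_s$. Then, after restricting the first two modes to the column and row spaces of $S$,*
$$
\mathbf T(\cdot,\cdot,x_3,\dots,x_d)=X_3(x_3)\cdots X_d(x_d)\,S,
$$
*where the $R\times R$ matrices $X_s(x)$ are linear in $x$ and all commute with each other.*

*Proof.* The unfoldings along the first and the second mode have rank exactly $R$. So the restriction loses nothing, and we may assume $m_1=m_2=R$. Define
$$
X_s(x)=\mathbf T(\cdot,\cdot,g_3,\dots,g_{s-1},x,g_{s+1},\dots,g_d)\,S^{-1}.
$$
Suppose first that $\mathbf T\in\mathcal K_R$. Since $S$ is invertible, the first two factor matrices $W^{(1)},W^{(2)}$ are invertible and all $w_j^{(s)}(g_s)$ are nonzero. Hence
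$$
X_s(x)=W^{(1)}\operatorname{diag}\!\big(w_j^{(s)}(x)/w_j^{(s)}(g_s)\big)\,(W^{(1)})^{-1},
$$
and both claims follow. Both are preserved under limits in which $S$ stays invertible. ∎

## 4 Bounds for the rank of limit tensors

We can now state the main result.

**Theorem 4.1 (Quasi-polynomial rank bound).** *There is an absolute constant $\mu$ such that, with*
$$
\Phi(R)=L^{\mu L^5}=\exp\big(O(\log^5R\,\log\log R)\big),
$$
*every algebra $A$ of dimension at most $R$ satisfies $\rho_A(d)\le d\,\Phi(R)$ for all $d\ge1$. Moreover, the following hold for all $d$ and all mode sizes.*

1. *If $\mathbf T$ is symmetric and all its unfoldings have rank at most $R$, then $\operatorname{srank}(\mathbf T)\le d\,\Phi(R)$. In particular, this holds for every symmetric $\mathbf T\in\overline{\mathcal K}_R$.*
2. *If $\mathbf T(x_1,\dots,x_d)=u^{T}X_1(x_1)\cdots X_d(x_d)\,v$, where the $R\times R$ matrices $X_s(x)$ are linear in $x$ and all commute, then $\operatorname{rank}(\mathbf T)\le d\,\Phi(R)$.*
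3. *If $\mathbf T\in\overline{\mathcal K}_R$ has a slice of rank $R$ as in Lemma 3.2, then $\operatorname{rank}(\mathbf T)\le d\,\Phi(R)$.*

The proof follows this plan.

- We look for homomorphisms $A\to\mathbb C[t]/(t^n)$ that do not annihilate a given element $f$ of high nilpotency order. For algebras with few generators, the Briançon–Skoda theorem provides them (Lemma 4.1). However, $A$ may need almost $R$ generators.
- We therefore pass to the subalgebra generated by $f$ and $L$ generic elements. Gradients of its relations multiply all of $A$ into the subalgebra. This lets us replace the generic elements by polynomials in $t$ without collapsing $A$ (Lemmas 4.2–4.4).
- After this substitution, the image of any further generic element is algebraic over that element's own coordinates. Its derivative with respect to these coordinates is a homomorphism of the whole algebra (Theorem 4.2).
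- Interpolation then computes powers in $A$ up to an error of small nilpotency order, and a recursion removes the error (Lemma 4.5).

Differentiating with respect to the coefficients of a generic element is a device of Kronecker; see [17].

We use three classical facts about an ideal $I$ of finite codimension in $\mathcal S=\mathbb K[[Y_1,\dots,Y_r]]$, where $\mathbb K$ is algebraically closed of characteristic zero. Recall that $g$ belongs to the *integral closure* $\bar I$ if $g^k+c_1g^{k-1}+\dots+c_k=0$ for some $k$ and some $c_i\in I^i$.

- **Briançon–Skoda theorem** [14]: if $g\in\bar I$, then $g^r\in I$.
- **Minimal reductions** [16, Chapters 8 and 11]: there are $w_1,\dots,w_r\in I$ that generate an ideal with the same integral closure as $I$. The ring $\mathcal S$ is a free module over $\mathbb K[[w_1,\dots,w_r]]$, of rank equal to the multiplicity $\operatorname{mult}(I)$.
- **Lech's inequality** [15]: $\operatorname{mult}(I)\le r!\,\dim(\mathcal S/I)$.

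**Lemma 4.1 (Few generators).** *Let $B$ be a finite-dimensional local $\mathbb K$-algebra generated by $r$ elements. Let $f\in B$ and $h\ge1$ satisfy $f^{rh}\ne0$. Then there is a homomorphism $\psi:B\to\mathbb K[t]/(t^N)$ with $N\le r!\,\dim B$ and $\psi(f)^h\ne0$.*

*Proof.* Write $B=\mathcal S/I$, and let $g\in\mathcal S$ represent $f^h$. Since $g^r\notin I$, we have $g\notin\bar I$. Take $w_1,\dots,w_r$ as above, and put $k=\operatorname{mult}(I)$. Let
$$
z^k+c_1(w)z^{k-1}+\dots+c_k(w)
$$
be the characteristic polynomial of multiplication by $g$ on the free $\mathbb K[[w]]$-module $\mathcal S$.

If every $c_i$ had order at least $i$, the Cayley–Hamilton theorem would give $g\in\bar I$. Hence there are $i$ and $\omega\in\mathbb K^r$ with $\operatorname{ord}_s c_i(s\omega)<i$. After the substitution $w=s\omega$, the characteristic polynomial therefore has a root of order less than $1$ in the algebraic closure of $\mathbb K((s))$.

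This root is the value at $g$ of a character of the $k$-dimensional $\mathbb K((s))$-algebra $\mathcal S\otimes_{\mathbb K[[w]]}\mathbb K((s))$. The image of this character is a field extension of degree $N\le k$. By Puiseux's theorem it is $\mathbb K((t))$ with $t^N=s$. Since $\mathcal S$ is integral over $\mathbb K[[w]]$, we obtain a homomorphism $\theta:\mathcal S\to\mathbb K[[t]]$ with
$$
\operatorname{ord}\theta(g)<N,\qquad \operatorname{ord}\theta(w_j)\ge N\quad(j=1,\dots,r).
$$
Every element of $I$ is integral over $(w_1,\dots,w_r)$, so $\theta(I)\subset(t^N)$. Thus $\theta$ induces the required $\psi$, and Lech's inequality bounds $N$. ∎

From now until the end of Theorem 4.2, $A$ is a local $\mathbb C$-algebra of dimension at most $R$ with a fixed basis. For a field $\mathbb K\supset\mathbb C$, write $A_{\mathbb K}=A\otimes\mathbb K$. A tuple of elements is *generic* over a field if all their coordinates are algebraically independent over it. We write $\mathbb C(y)$ for the field generated by the coordinates of a tuple $y$.

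Derivations of a field act on elements of $A_{\mathbb K}$, on polynomials and on power series coefficientwise. In characteristic zero, a derivation extends uniquely to an algebraic extension. In particular, a derivation that vanishes on a subfield vanishes on all elements algebraic over that subfield.

**Lemma 4.2 (Monic relation).** *If $y=(y_1,\dots,y_L)$ is generic over $\mathbb C$, then $P(y_1,\dots,y_L)=0$ for some $P\in\mathbb C(y)[Y_1,\dots,Y_L]$ that is monic in $Y_L$, of a degree $D$ in $Y_L$ with $1\le D\le L$.*

*Proof.* There are $\binom{2L}{L}\ge2^L>R$ monomials of degree at most $L$ in $y_1,\dots,y_L$. So there is a nonzero relation $P_0$ over $\mathbb C(y)$, of total degree $D$ with $1\le D\le L$. Its top homogeneous part is nonzero at some $\omega\in\mathbb C^L$.

Choose $G\in GL_L(\mathbb C)$ with last column $\omega$. Then $P_0(GY)$ is a relation for the tuple $G^{-1}y$, and after scaling it is monic of degree $D$ in $Y_L$. The tuple $G^{-1}y$ is also generic, so an automorphism of $\mathbb C(y)$ carries it to $y$. Apply this automorphism to the relation. ∎

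Fix a generic tuple $y=(y_1,\dots,y_L)$ and an element $f\in A$. Let $\mathbb K$ be the algebraic closure of $\mathbb C(y)$, and put
$$
B=\mathbb K[f,y_1,\dots,y_L]\subset A_{\mathbb K},\qquad
I=\{P\in\mathbb K[Y_0,\dots,Y_L]:\ P(f,y)=0\}.
$$

**Lemma 4.3 (Gradients of relations).** *For $P\in I$ and $1\le i\le L$, the element $c=\frac{\partial P}{\partial Y_i}(f,y)$ satisfies $c\,A_{\mathbb K}\subset B$.*

*Proof.* For $v\in A$, let $\partial$ be the derivation of $\mathbb K$ over $\mathbb C$ with $\partial y_i=v$ and $\partial y_j=0$ for $j\ne i$. It acts on $A_{\mathbb K}$ as a derivation, and $\partial f=0$. Applying it to $P(f,y)=0$ gives
$$
cv=-P^{\partial}(f,y),
$$
where $P^\partial$ is obtained by differentiating the coefficients of $P$. The right side lies in $B$, and the elements $v\in A$ span $A_{\mathbb K}$. ∎

A homomorphism defined on $B$ need not extend to $A_{\mathbb K}$. The next lemma perturbs it so that some gradient becomes large enough for Lemma 4.3 to be useful.

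**Lemma 4.4 (Substitution).** *Let $f$ be nilpotent with $f^E\ne0$. Then there are an integer $N\le L\,(L+1)!\,R$ and polynomials $\lambda_0,\dots,\lambda_L\in\mathbb K[t]$ with the following property. The order $\nu=\operatorname{ord}\lambda_0$ is finite and positive, and $t^{3L\nu}\ne0$ in the algebra*
$$
A'=A_{\mathbb K}[t]\,/\,\big(t^N,\ f-\lambda_0,\ y_1-\lambda_1,\ \dots,\ y_L-\lambda_L\big).
$$

*Proof.* Apply Lemma 4.1 to $B$ with $r=L+1$ and $h=3L^2$. We obtain $N\le(L+1)!\,R$ and polynomials $\lambda=(\lambda_0,\dots,\lambda_L)$, representing the images of $f,y_1,\dots,y_L$, such that
$$
\operatorname{ord}P(\lambda)\ge N\quad(P\in I),\qquad 3L^2\nu<N . \tag{3}
$$
Here $\nu\ge1$ because $f$ is nilpotent.

For a multi-index $\alpha\in\mathbb N^L$, let $\partial^\alpha$ denote the corresponding derivative in $Y_1,\dots,Y_L$. Define
$$
\kappa=\max_{P\in I,\ \alpha\ne0}\frac{N-\operatorname{ord}\partial^\alpha P(\lambda)}{|\alpha|}.
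$$
For the relation from Lemma 4.2, the $D$-th derivative in $Y_L$ equals $D!$, so $\kappa\ge N/L$. Every ratio that is at least $N/L$ has $|\alpha|\le L$ and an integer numerator at most $N$. Hence the maximum is attained, and $\kappa$ has a denominator $q\le L$.

Replace $t$ by $t^q$. This multiplies $N$, $\nu$, $\kappa$ and all orders by $q$, and it preserves (3). Now $\kappa$ is an integer, $N\le L\,(L+1)!\,R$, and
$$
\kappa\ge N/L>3L\nu . \tag{4}
$$

By Taylor's formula and the definition of $\kappa$, every $P\in I$ satisfies
$$
P(\lambda_0,\lambda_1+t^\kappa\xi_1,\dots,\lambda_L+t^\kappa\xi_L)=t^NQ_P(t,\xi),\qquad Q_P\in\mathbb K[t,\xi].
$$
For a relation $P$ that attains the maximum, $Q_P(0,\xi)$ is not constant. Choose $i$ and $\xi\in\mathbb K^L$ with $\frac{\partial Q_P}{\partial\xi_i}(0,\xi)\ne0$. Replace $\lambda_j$ by $\lambda_j+t^\kappa\xi_j$ for $j\ge1$.

The new tuple still satisfies (3), so it defines a homomorphism $\psi:B\to\mathbb K[t]/(t^N)$. For $c=\frac{\partial P}{\partial Y_i}(f,y)$, the chain rule gives
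$$
\operatorname{ord}\psi(c)=N-\kappa .
$$

By Lemma 4.3, the formula $\Psi(v)=\psi(cv)$ makes sense for every $v\in A_{\mathbb K}$. It satisfies $\Psi(bv)=\psi(b)\Psi(v)$ for $b\in B$. Its $\mathbb K[t]$-linear extension therefore vanishes on the ideal that defines $A'$. By (4), the element $\Psi(t^{3L\nu})=t^{3L\nu}\psi(c)$ has order less than $N$, so it is nonzero. Thus $t^{3L\nu}\ne0$ in $A'$. ∎

We can now construct a homomorphism on all of $A$. Its additivity comes from an argument familiar from functional equations for generic elements; compare [18].

**Theorem 4.2 (Detection by one variable).** *Let $A$ be a local $\mathbb C$-algebra of dimension at most $R$, and let $f\in A$ satisfy $f^E\ne0$. Then there is a homomorphism $\phi:A\to\mathbb C[t]/(t^n)$ with $n\le n_0$ and $\phi(f)\ne0$.*

*Proof.* If $f$ is invertible, take the residue map $A\to\mathbb C$. Otherwise take $A'$, $N$, $\lambda$ and $\nu$ from Lemma 4.4. The algebra $A'$ is local, and its dimension over $\mathbb K$ is at most $RN$.

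Let $(a,b)$ be a pair of elements of $A$ generic over $\mathbb K$, and let $\mathbb F$ be the algebraic closure of $\mathbb K(a,b)$. Denote by $B'$ the $\mathbb F$-subalgebra of $A'\otimes_{\mathbb K}\mathbb F$ generated by $t$ and the images of $a$ and $b$. It also contains the images of $f,y_1,\dots,y_L$, because these are polynomials in $t$.

Apply Lemma 4.1 to $B'$ and its element $t$, with $r=3$ and $h=L\nu$. This gives a homomorphism
$$
\chi:B'\to\mathbb F[s]/(s^{N'}),\qquad N'\le6RN\le n_0,\qquad \chi(t)^{L\nu}\ne0 .
$$
After a change of the parameter $s$, we may assume $\chi(t)=s^w$ with $w\ge1$. Then $L\nu w<N'$. Put $n=\nu w+1\le n_0$, and let $\bar\chi$ be the reduction of $\chi$ modulo $s^n$. Note that
$$
\bar\chi(f)=\lambda_0(s^w)\ne0\pmod{s^n}, \tag{5}
$$
and that the coefficients of $\bar\chi(f)$ lie in $\mathbb K$.

*Algebraicity.* We claim that if $x\in A_{\mathbb F}$ is generic over $\mathbb K$ and its image lies in $B'$, then the coefficients of $\bar\chi(x)$ are algebraic over $\mathbb K(x)$.

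Apply Lemma 4.2 to the generic tuple $(y_1,\dots,y_{L-1},x)$, and apply $\chi$ to the resulting relation $P$. The polynomial
$$
F(z)=P\big(\lambda_1(s^w),\dots,\lambda_{L-1}(s^w),z\big)\in\mathbb K(x)[s][z]
$$
is monic of degree at most $L$, and $F(\chi(x))\equiv0\pmod{s^{N'}}$. Factor $F$ over the Puiseux series with coefficients algebraic over $\mathbb K(x)$. Some root then differs from a polynomial lift of $\chi(x)$ by a series of order at least $N'/L>n-1$. This proves the claim.

*Differentiation.* For $v\in A_{\mathbb F}$, let $\partial^a_v$ be the derivation of $\mathbb F$ over $\mathbb K$ with $\partial_v^aa=v$ and $\partial^a_vb=0$. Define $\partial^b_v$ symmetrically, and put
$$
u(v)=\partial^a_v\,\bar\chi(a)\in\mathbb F[s]/(s^n).
$$
The map $u$ is $\mathbb F$-linear. By the claim, the coefficients of $\bar\chi(a)$ are algebraic over $\mathbb K(a)$. For $v\in A$, the same is then true of the coefficients of $u(v)$. So both $\bar\chi(a)$ and $u(v)$, $v\in A$, are annihilated by all derivations $\partial^b$. Likewise, $\bar\chi(b)$ is annihilated by all derivations $\partial^a$.

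Let $p$ be any polynomial in $b$ and $f$ with coefficients in $\mathbb K(b)$. Then $\bar\chi(p)$ is annihilated by all $\partial^a$, and $x=a+p$ is generic over $\mathbb K$. For $v\in A$, put $v'=\partial^b_vp$. The derivation $\partial^b_v-\partial^a_{v'}$ annihilates the coordinates of $x$. By the claim, it also annihilates $\bar\chi(x)=\bar\chi(a)+\bar\chi(p)$. This means that
$$
\partial^b_v\,\bar\chi(p)=u(\partial^b_vp)\qquad(v\in A). \tag{6}
$$

Taking $p=b$ in (6) gives $\partial_v^b\bar\chi(b)=u(v)$. Taking $p=b^2$ then gives
$$
\bar\chi(b)\,u(v)=u(bv).
$$
Write $b=\sum_kb_kv_k$ in the fixed basis $v_k$ of $A$, so that the right side equals $\sum_kb_k\,u(v_kv)$. Applying $\partial^b_{\tilde v}$ with $\tilde v\in A$ yields
$$
u(\tilde v)\,u(v)=u(\tilde vv).
$$
Finally, take $v=v_1$ in (6), first with $p=b_1\cdot1$ and then with $p=b_1f$. This gives $u(1)=1$ and $u(f)=\bar\chi(f)$.

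Thus the restriction of $u$ to $A$ is a homomorphism of $\mathbb C$-algebras $A\to\mathbb F[s]/(s^n)$, and $u(f)\ne0$ by (5). The conditions that a linear map be a homomorphism, and that a specified coefficient of the image of $f$ be nonzero, form a system of polynomial equations and one inequation over $\mathbb C$. This system has a solution over $\mathbb F$. By the Nullstellensatz, it has one over $\mathbb C$. ∎

It remains to turn these homomorphisms into a canonical decomposition.

**Lemma 4.5 (Small powers).** *Let $A$ be local with $\dim A\le R$, and put $J=\lceil2E\ln R\rceil+2E$. Then for all $k\le R$,*
$$
\rho_A(k)\le K_0:=\big(2R^2n_0(R+1)\big)^J .
$$

*Proof.* Let $\mathfrak n$ be the intersection of the kernels of all homomorphisms $A\to\mathbb C[t]/(t^n)$ with $n\le n_0$. By Theorem 4.2, every $f\in\mathfrak n$ satisfies $f^E=0$. Since $\dim A\le R$, some $R$ of these homomorphisms, $\phi_1,\dots,\phi_R$, already have common kernel $\mathfrak n$. So the class of an element modulo $\mathfrak n$ is a linear function of its images under the $\phi_i$.

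Represent $\phi_i(a)$ by a polynomial $\tilde\phi_i(a)$ of degree less than $n_0$ that depends linearly on $a$. For $p\le R$, the polynomial $\tilde\phi_i(a)^p$ has degree less than $Rn_0$. It is therefore a linear function of its values at $Rn_0$ fixed distinct points $\zeta$.

Let $\mathcal L$ consist of the linear forms $a\mapsto\tilde\phi_i(a)(\zeta)$ together with the coordinate forms on $A$. Then $|\mathcal L|\le2R^2n_0$. For each $p\le R$ there are elements $z_{\ell,p}\in A$ such that
$$
a^p-\pi_p(a)\in\mathfrak n\quad\text{for all }a\in A,\qquad\text{where}\quad \pi_p(a)=\sum_{\ell\in\mathcal L}z_{\ell,p}\,\ell(a)^p .
$$

Hence $(a^p-\pi_p(a))^E=0$. For $E\le k\le R$, take $p=\lfloor k/E\rfloor\ge k/(2E)$. Expanding the $E$-th power and multiplying by $a^{k-pE}$ gives the exact identity
$$
a^k=\sum_{j=1}^E(-1)^{j+1}\binom Ej\,\pi_p(a)^j\,a^{k-jp}. \tag{7}
$$

Apply (7) recursively to the remaining power of $a$ until its exponent is less than $E$. Then expand that last power in coordinates. Let us count the scalar factors $\ell(a)^p$ in any one resulting term.

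A step that creates $j$ factors multiplies the exponent by at most $1-j/(2E)\le e^{-j/(2E)}$. So all steps except the last create at most $2E\ln R$ factors in total. The last step creates at most $E$ factors, and the expansion in coordinates creates fewer than $E$.

Thus $a^k$ is a linear combination, with constant coefficients from $A$, of monomials of degree $k$, each involving at most $J$ forms from $\mathcal L$. There are at most $|\mathcal L|^J$ choices of $J$ forms. For each choice, the homogeneous polynomials of degree $k$ in these forms are spanned by at most $(k+1)^J$ powers $\ell(a)^k$ of linear forms. This proves the bound. ∎

We now prove the main result.

*Proof of Theorem 4.1.* Suppose first that $A$ is local. Write $a=a_0+a'$, where $a_0\in\mathbb C$ and $a'$ lies in the maximal ideal. Both depend linearly on $a$, and $(a')^R=0$. Therefore
$$
a^d=\sum_{k\le\min(d,\,R-1)}\binom dk\,a_0^{\,d-k}\,(a')^k .
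$$
By Lemma 4.5, this is a combination of at most $RK_0$ monomials $a_0^{d-k}\ell(a')^k$, with coefficients from $A$. Each of them is a binary form of degree $d$, and hence a combination of $d+1$ powers of linear forms. Thus $\rho_A(d)\le(d+1)RK_0$.

An arbitrary algebra of dimension at most $R$ is a product of at most $R$ local algebras, so
$$
\rho_A(d)\le(d+1)R^2K_0 . \tag{8}
$$
By (1), $J=O(L^4)$ and $\ln n_0=O(L\ln L)$. Hence $\ln K_0=O(L^5\ln L)$, which proves the bound on $\rho_A(d)$. Replacing $R$ by $2R^2$ at most doubles $L$. So, after enlarging $\mu$, we may use (8) for algebras of dimension up to $2R^2$ and absorb an extra factor $R$.

For item 1, Lemma 3.1 gives $\mathbf T(x,\dots,x)=\sum_j\tau_A(z_j)\,\ell_j(X(x))^d$, a symmetric decomposition with $\rho_A(d)$ terms.

For item 2, apply (2) to the algebra generated by the matrices $X_s(x)$, which has dimension at most $R^2$.

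For item 3, do the same with the matrices from Lemma 3.2. This gives
$$
\mathbf T(\cdot,\cdot,x_3,\dots,x_d)=\sum_j (z_jS)\prod_{s=3}^d\ell_j(X_s(x_s)),
$$
and each matrix $z_jS$ has rank at most $R$. ∎

## 5 Discussion

For symmetric tensors, Theorem 4.1 shows that the failure of closedness costs only a quasi-polynomial factor in the rank, apart from the unavoidable factor $d$. A best approximation of noisy data by a symmetric tensor from $\overline{\mathcal K}_R$ always exists. For a symmetric signal of rank at most $R$, it satisfies the sufficient approximation condition of [1]. By item 1, it has an exact decomposition with $d\,\Phi(R)$ terms.

Real symmetric tensors require at most a further factor $d+1$. Indeed, the real part of the $d$-th power of a complex linear form is a real binary form of degree $d$.

Item 1 uses only the ranks of unfoldings. For a symmetric tensor, the largest unfolding rank, the border rank, the rank and the symmetric rank are therefore all quasi-polynomially related, up to the factor $d$. In the language of algebraic complexity, a form whose partial derivatives span a space of dimension $R$ has Waring rank at most $\exp(O(\log^5R\log\log R))$, because its degree is less than $R$. Item 2 gives the corresponding simulation of commuting matrices by diagonal ones, addressing the question studied in [9, 10].

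Item 2 also applies to the quantized array signals discussed in [1]. Consider a shift-invariant signal
$$
h(k_1,\dots,k_q)=u^TZ_1^{k_1}\cdots Z_q^{k_q}v
$$
with commuting $R\times R$ matrices $Z_i$, which need not be diagonalizable. Its binary quantization is a tensor train whose cores consist of the commuting matrices $I$ and $Z_i^{2^j}$. Its canonical rank is thus at most $d\,\Phi(R)$, for any number of array axes.

Theorem 4.2 may be of separate interest. The ideal $\mathfrak n$ is close in spirit to the jet support closure of [19]. If $I\subset\mathbb C[[Y_1,\dots,Y_m]]$ has codimension $R$, then every homomorphism from the quotient algebra to $\mathbb C[t]/(t^n)$ annihilates the image of $\bar I$. Hence $g\in\bar I$ implies $g^E\in I$. This is a Briançon–Skoda theorem with exponent $O(\log^3R)$, independent of the number of variables. The ideal $(Y_1^2,\dots,Y_m^2)$ shows that an exponent of order $\log R$ is necessary.

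Three questions remain open. First, we do not cover arbitrary non-symmetric tensors from $\overline{\mathcal K}_R$, since our method needs a small commutative algebra such as those in Lemmas 3.1 and 3.2. Second, the theorem bounds the number of rank-one terms but gives no uniform bound on their norms. Third, we do not know whether $\Phi(R)$ can be replaced by a polynomial.

## References

[1] S. Petrov, N. Zamarashkin. Sufficient recovery conditions for noise-buried low rank tensors. arXiv:2312.02088 (2023).

[2] V. de Silva, L.-H. Lim. Tensor rank and the ill-posedness of the best low-rank approximation problem. SIAM J. Matrix Anal. Appl. 30 (2008).

[3] Y. Zhang, J. Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116 (2023).

[4] D. Bini. Relations between exact and approximate bilinear algorithms. Applications. Calcolo 17 (1980).

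[5] T. Lehmkuhl, T. Lickteig. On the order of approximation in approximative triadic decompositions of tensors. Theoret. Comput. Sci. 66 (1989).

[6] S. Ganesh, P. Koiran, R. Oliveira. Polynomial bounds on degeneration order from commutativity properties of tensor slices. arXiv:2608.10179 (2026).

[7] P. Dutta, F. Gesmundo, C. Ikenmeyer, G. Jindal, V. Lysikov. Fixed-parameter debordering of Waring rank. arXiv:2401.07631 (2024).

[8] A. Shpilka. Improved debordering of Waring rank. Preprint (2025).

[9] C. Ramya, A. Tengse. On finer separations between subclasses of read-once oblivious ABPs. STACS (2022).

[10] V. Bhargava, A. Tengse. Explicit commutative ROABPs from partial derivatives. FSTTCS (2024).

[11] W. Buczyńska, J. Buczyński. Secant varieties to high degree Veronese reembeddings, catalecticant matrices and smoothable Gorenstein schemes. J. Algebraic Geom. 23 (2014).

[12] V. Strassen. Rank and optimal computation of generic tensors. Linear Algebra Appl. 52/53 (1983).

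[13] P. Eakin, A. Sathaye. Prestable ideals. J. Algebra 41 (1976).

[14] J. Lipman, A. Sathaye. Jacobian ideals and a theorem of Briançon–Skoda. Michigan Math. J. 28 (1981).

[15] C. Lech. Note on multiplicities of ideals. Ark. Mat. 4 (1960).

[16] C. Huneke, I. Swanson. Integral Closure of Ideals, Rings, and Modules. Cambridge University Press (2006).

[17] M. Giusti, G. Lecerf, B. Salvy. A Gröbner free alternative for polynomial system solving. J. Complexity 17 (2001).

[18] M. Ziegler. A note on generic types. Preprint (2006).

[19] T. de Fernex, L. Ein, S. Ishii. Jet closures and the local isomorphism problem. J. Algebra 501 (2018).
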